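# The best Lipschitz constant in the selection theorem for quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin and Park reduce generalized quasi-equilibrium problems to ordinary ones by selecting from a convex-valued map with the local intersection property. We find the best Lipschitz constant that can be guaranteed for this selection on subsets of an $n$-dimensional normed space, $n\ge2$, when the intersection property holds on all unit balls and the range has diameter at most one. Simplex-valued examples give the exact lower bound. The constant is at least $\omega_{n-1}/\omega_n\sim\sqrt{n/2\pi}$, where $\omega_n$ is the volume of the Euclidean unit ball, and equality characterizes Euclidean spaces. For spaces with enough symmetries it is, up to absolute factors, $\sqrt n$ times the external volume ratio. To obtain this we prove the reverse Faber–Krahn inequality conjectured by Naor.

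*Keywords:* Quasi-equilibrium; Local intersection property; Lipschitz selection; Partition of unity; Dirichlet eigenvalue

## 1. Introduction

Given multimaps $S:X\multimap X$, $T:X\multimap Y$ and a function $\varphi:X\times Y\times X\to\mathbb R$, the *generalized quasi-equilibrium problem* (GQEP) asks for

$$\hat x\in S(\hat x),\ \hat y\in T(\hat x)\quad\text{with}\quad\varphi(\hat x,\hat y,u)\le0\ \text{ for all }u\in S(\hat x).$$

Chen, Lin and Park [4] solve it by choosing a continuous selection $g$ of $T$ and passing to the quasi-equilibrium problem (QEP) for

$$\psi_g(x,u)=\varphi(x,g(x),u).$$

The selection comes from the theorem of Horvath [9] and Wu and Shen [15]. It applies when $X$ is paracompact, $T$ has convex values, and each point has a neighborhood on which the values of $T$ have a common element. We ask how far the continuity of $g$ can be improved.

Let $E$ be a real normed space of dimension $n\ge2$ with closed unit ball $B$, and let $X\subset E$. Call $T:X\multimap Y$ *normalized* if $Y$ is a convex set of diameter at most $1$ in some normed space, $T$ has convex values, and

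$$\bigcap_{x\in X\cap(z+B)}T(x)\ne\emptyset\quad\text{for every }z\in X+B.$$

For compact $X$ and bounded $Y$, the local intersection property takes this form after rescaling, by Lebesgue's covering lemma. Let $\sigma(E)$ be the infimum of the numbers $\kappa$ such that every normalized map has a $\kappa$-Lipschitz selection.

Such selections correspond to partitions of unity; see Gutev [7] for the topological theory and Zahradník [16] for the failure of uniform continuity in infinite dimensions. By the rounding method of Kleinberg and Tardos [11], Lipschitz partitions of unity also correspond, up to absolute factors, to separating random partitions.

For random partitions, Charikar et al. [3] found the optimal orders in $\ell_1^n$ and $\ell_2^n$. Naor [13] treated all $\ell_p^n$ and proved a general lower bound of order $\sqrt n\operatorname{evr}(E)$, where evr is the external volume ratio. Under symmetry assumptions he matched it up to logarithmic factors and conjectured that these are unnecessary. He also conjectured a reverse Faber–Krahn inequality, equivalent to his weak isomorphic reverse isoperimetry conjecture, and proved it with a logarithmic loss.

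In Section 3 we give an exact variational formula for $\sigma(E)$ and show that Euclidean spaces are its only minimizers. In Section 4 we prove the reverse Faber–Krahn inequality without loss and deduce $\sigma(E)\asymp\sqrt n\operatorname{evr}(E)$ for spaces with enough symmetries. We know of no earlier proof of this inequality, although we have not surveyed the most recent work in convex geometry. Section 5 shows that $\sigma(E)$ is the worst-case factor lost in passing from a GQEP to a QEP by selection.

## 2. Preliminaries

We identify $E$ with $\mathbb R^n$, writing $\|\cdot\|$ for its norm and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants, which may change from line to line, and $\asymp$ means equality up to absolute factors. A *body* is an origin-symmetric compact convex set with nonempty interior. The standard Gaussian measure is $\gamma$, and $G$ is a random vector with law $\gamma$. The first Dirichlet eigenvalue of $-\Delta$ in the interior of a body $K$ is $\lambda(K)$.

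If $\mathcal E$ is the ellipsoid of least volume containing $B$, then
$$\operatorname{evr}(E)=(\operatorname{vol}\mathcal E/\operatorname{vol}B)^{1/n}.$$
We say that $E$ has *enough symmetries* if its linear isometries preserve only one inner product, up to scalar multiples. Recall that $2/\sqrt n\le\omega_n^{1/n}\le\sqrt{2\pi e/n}$.

For a probability density $\rho$ on $\mathbb R^n$, put

$$\delta(\rho)=\sup_{v\ne0}\frac{\|\rho(\cdot+v)-\rho\|_1}{2\|v\|},\qquad h(E)=\inf\{\delta(\rho):\rho=0\text{ outside }B\}.$$

If $\rho\in W^{1,1}$, then $\delta(\rho)=\max_B N_\rho$, where $N_\rho(v)=\frac12\|\partial_v\rho\|_1$. If $\rho$ is uniform on a body $K$, then $\delta(\rho)=\max_BN_K/\operatorname{vol}K$, where $N_K$ is the norm $N_K(v)=|v|\operatorname{vol}_{n-1}(\operatorname{Proj}_{v^\perp}K)$.

Replacing $\rho$ by $t^{-n}\rho(\cdot/t)$ divides $\delta$ by $t$, and mollification does not increase $\delta$. Hence $h(E)$ may be computed using smooth densities with compact support in $\operatorname{Int}B$.

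We need the following known results. Put $q=n/(n-1)$.

**Lemma 1** (Zhang [17]; Gagliardo–Nirenberg). *For a smooth compactly supported density $\rho$ and a basis $v_1,\dots,v_n$,*

$$\operatorname{vol}\{N_\rho\le1\}^{1/n}\|\rho\|_q\le\frac{\omega_n}{\omega_{n-1}},\qquad |\det(v_1,\dots,v_n)|^{1/n}\|\rho\|_q\le\prod_iN_\rho(v_i)^{1/n}.$$

**Lemma 2** (Petty [14]). *Every body $K$ satisfies $\operatorname{vol}\{N_K\le1\}(\operatorname{vol}K)^{n-1}\le(\omega_n/\omega_{n-1})^n$, with equality only for ellipsoids.*

**Lemma 3** (Milman [12]). *Every body has a linear image $K$ of volume $1$ whose intersection with the centered Euclidean ball of volume $1$ has volume at least $e^{-Cn}$. In particular, $\gamma(K)\ge e^{-Cn}$.*

**Lemma 4** (Cordero-Erausquin et al. [5]). *For a body $K$ and a symmetric matrix $A$, the function $s\mapsto\log\gamma(e^{sA}K)$ is concave.*

**Lemma 5** (Caffarelli [2]). *For a body $K$, there is a $1$-Lipschitz map $F:\mathbb R^n\to K$, the gradient of a convex function, such that $F(G)$ has law $\gamma(\cdot\cap K)/\gamma(K)$.*

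We also use the standard inequality

$$\gamma(K+x)=e^{-|x|^2/2}\int_K\cosh\langle x,z\rangle\,d\gamma(z)\ge e^{-|x|^2/2}\gamma(K)\tag{1}$$

for bodies $K$.

## 3. Selection theorems

We begin with the exact value of $\sigma(E)$ and the examples that determine it.

**Theorem 1.** *We have $\sigma(E)=h(E)$. Moreover, for each $\varepsilon>0$ there is $R>0$ such that every compact convex set $X\supset RB$ carries a normalized map $T:X\multimap Y$ with the following properties:*

(i) *$Y$ is a finite-dimensional simplex, the values of $T$ are faces of $Y$, and the fibers of $T$ are open in $X$;*

(ii) *every selection of $T$ has Lipschitz constant, possibly infinite, at least $h(E)-\varepsilon$.*

**Proof.** The upper bound is obtained by averaging. Let $T$ be normalized, and let $\rho$ be a density supported in $(1-\eta)B$, where $0<\eta<1$. Partition $E$ into congruent cubes $Q_a$ of $\|\cdot\|$-diameter less than $\eta$, indexed by their centers. For each center $a\in X+B$, choose $y_a$ common to all $T(x)$ with $x\in X\cap(a+B)$. For $x\in X$, put

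$$w_a(x)=\int_{Q_a}\rho(z-x)\,dz,\qquad g(x)=\sum_aw_a(x)y_a.$$

If $w_a(x)>0$, then $\|x-a\|\le1$. Thus $g(x)$ is a finite convex combination of points of $T(x)$. Since $\operatorname{diam}Y\le1$,

$$\|g(x)-g(x')\|\le\tfrac12\sum_a|w_a(x)-w_a(x')|\le\delta(\rho)\|x-x'\|.$$

Hence $\sigma(E)\le h(E)$.

For the lower bound, fix $\eta,R>0$ and a compact convex set $X\supset RB$. Choose a finite set $A$ such that every point of $X+B$ is at distance less than $\eta$ from $A$. Let $Y$ be the simplex of probability vectors in $\mathbb R^A$, with norm $\frac12\sum_a|y_a|$. Define

$$T(x)=\{y\in Y:y_a=0\text{ whenever }\|x-a\|\ge1+\eta\}.\tag{2}$$

Then (i) holds. If $z\in X+B$ and $a\in A$ satisfy $\|z-a\|<\eta$, the vertex $e_a$ belongs to $T(x)$ for all $x\in X\cap(z+B)$. So $T$ is normalized.

Let $g=(g_a)$ be a $\kappa$-Lipschitz selection. Choose a smooth density $\chi$, compactly supported in $\operatorname{Int}(RB)$, with $\delta(\chi)\le(h(E)+1)/R$. Extend each $\chi g_a$ by zero and set

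$$\rho(u)=\sum_{a\in A}(\chi g_a)(a+u).$$

This is a Lipschitz probability density supported in $(1+\eta)B$. For $v\in B$ we have $\sum_a|\partial_vg_a|\le2\kappa$ almost everywhere in $X$. Therefore

$$N_\rho(v)\le\frac12\int|\partial_v\chi|\sum_ag_a+\frac12\int\chi\sum_a|\partial_vg_a|\le\delta(\chi)+\kappa.$$

Rescaling $\rho$ gives

$$h(E)\le(1+\eta)\left(\kappa+\frac{h(E)+1}{R}\right).$$

For small $\eta$ and large $R$, this proves (ii), and hence $\sigma(E)\ge h(E)$. □

From Theorem 1 we obtain two explicit lower bounds.

**Theorem 2.** (i) *We have $\sigma(E)\ge\omega_{n-1}/\omega_n$, with equality if and only if $B$ is an ellipsoid.*

(ii) *We have $\sigma(E)\ge\sqrt n\operatorname{evr}(E)/(e\sqrt{2\pi})$.*

**Proof.** (i) Put $c_n=\omega_{n-1}/\omega_n$, and let $\rho$ be a smooth density supported in $B$. Since $B/\delta(\rho)\subset\{N_\rho\le1\}$, Hölder's inequality and Lemma 1 give

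$$1\le\|\rho\|_q(\operatorname{vol}B)^{1/n}\le\delta(\rho)/c_n.\tag{3}$$

Thus $\sigma(E)\ge c_n$. In Euclidean space, the uniform density on $B$ has $\delta=c_n$.

Conversely, suppose that $\delta(\rho_j)\to c_n$ for a sequence of such smooth densities. By (3), a subsequence converges weakly in $L^q(B)$ to a density $\rho$ with $\|\rho\|_q\le(\operatorname{vol}B)^{-1/n}$. The equality case of Hölder's inequality shows that $\rho$ is uniform on $B$.

The functional $\delta$ is a supremum of continuous convex functionals on $L^q(B)$, so $\delta(\rho)\le c_n$. Hence $B/(c_n\operatorname{vol}B)\subset\{N_B\le1\}$. This forces equality in Lemma 2, and $B$ is an ellipsoid.

(ii) Choose coordinates in which $\mathcal E$ is the Euclidean unit ball. John's theorem gives unit vectors $v_i\in B$ and weights $b_i>0$ with $\sum b_iv_iv_i^\top=I$ and $\sum b_i=n$. By the Cauchy–Binet formula,

$$1=\sum_{|J|=n}\Big(\prod_{i\in J}b_i\Big)\det(v_i:i\in J)^2\le\frac{n^n}{n!}\max_J\det(v_i:i\in J)^2.$$

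Some $n$ of these vectors therefore have $|\det|^{1/n}\ge e^{-1/2}$. Lemma 1 and the first inequality in (3) yield

$$\delta(\rho)\ge e^{-1/2}(\operatorname{vol}B)^{-1/n}=e^{-1/2}\omega_n^{-1/n}\operatorname{evr}(E),$$

which proves (ii). □

**Remark.** Part (ii) is the selection form of Naor's lower bound [13]. We include its proof because Section 4 supplies the matching upper bound.

**Example.** We have $\sigma(\ell_1^n)=(\frac14+o(1))n$.

Indeed, let $\rho$ be a smooth density supported in $B$. Its $i$th marginal density is bounded by $N_\rho(e_i)\le\delta(\rho)$, so $\int|x_i|\rho\ge1/(4\delta(\rho))$. Summing over $i$ gives $\delta(\rho)\ge n/4$.

Conversely, fix $0<\varepsilon<1$, and let $a=2(1-\varepsilon)/n$ and $K=B\cap[-a,a]^n$. The law of large numbers gives $\operatorname{vol}K=(1-o(1))(2a)^n$, while $\max_BN_K=\max_iN_K(e_i)\le(2a)^{n-1}$. Thus $\sigma(\ell_1^n)\le(1+o(1))n/(4-4\varepsilon)$.

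## 4. Sharpness of the volume bound

We first prove the reverse Faber–Krahn inequality. We work with bodies $L$ satisfying

$$\frac1{\gamma(L)}\int_Lxx^\top\,d\gamma(x)=\frac12I.\tag{4}$$

This is a scaled form of Bobkov's maximal Gaussian measure position, and Lemma 6 adapts his argument [1]. We also recall the position being combined with stochastic localization in recent work of Paouris and Pathak on mean width; no result of that work is used here.

**Lemma 6.** *Every body has a linear image satisfying (4). Every body $L$ satisfying (4) has $(\operatorname{vol}L)^{1/n}\le C$.*

**Proof.** For a body $K$ and $U\in GL_n$, put

$$\Theta_K(U)=\log\gamma(UK)-\tfrac12\log|\det U|.$$

We have $\gamma(UK)\le\min\{1,|\det U|\operatorname{vol}K\}$. Hence, on a superlevel set of $\Theta_K$, the number $|\det U|$ is bounded above and away from zero, and $\gamma(UK)$ is bounded away from zero. Since $UK$ lies in a slab of width proportional to the least singular value of $U$, that singular value is also bounded away from zero. The superlevel sets are thus compact, and $\Theta_K$ attains its maximum at some $U_0$.

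For a body $L$ and a symmetric matrix $A$, a change of variables gives

$$\frac d{ds}\Big|_{s=0}\Theta_L(e^{sA})=\frac12\operatorname{tr}A-\frac1{\gamma(L)}\int_L\langle Ax,x\rangle\,d\gamma.$$

So (4) means that all these derivatives vanish. This holds for $L=U_0K$.

Now let $L$ be any body satisfying (4). Lemma 4 gives $\Theta_L(e^A)\le\Theta_L(I)\le0$ for every symmetric $A$. By Lemma 3, polar decomposition and rotation invariance, we can choose $A$ with $\operatorname{vol}(e^AL)=1$ and $\gamma(e^AL)\ge e^{-Cn}$. Then $-Cn+\frac12\log\operatorname{vol}L\le0$. □

The next lemma is the main step. Its martingale comparison goes back to Hajek [8]; see also Eldan and Lehec [6]. We apply the comparison to a sum of independent copies, which makes the expected proportion of directions with little variance exponentially small.

**Lemma 7.** *If $L$ satisfies (4), then for all $t>0$,*

$$r(t):=\mathbb E\operatorname{dist}(G,tL)^2\le Cnt^{-8},$$

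*where the distance is Euclidean.*

**Proof.** Take $F$ from Lemma 5 for the body $L$. Its Jacobian $H$ exists almost everywhere, is symmetric, and satisfies $0\le H\le I$. By symmetry of $L$, we have $\mathbb EF(G)=0$. The Gaussian Poincaré inequality and (4) give

$$\tfrac12|v|^2=\operatorname{Var}\langle F(G),v\rangle\le\mathbb E|H(G)v|^2\le\mathbb E\langle H(G)v,v\rangle.$$

Let $W$ be a standard Brownian motion in $\mathbb R^n$. Itô's formula for the heat extension of $F$ gives

$$F(W_1)=\int_0^1\Gamma_s\,dW_s,\qquad\Gamma_s=\mathbb E[H(W_1)\mid W_s].$$

The matrices $\Gamma_s$ are symmetric, with $0\le\Gamma_s\le I$ and $\mathbb E\Gamma_s\ge\frac12I$.

Take $k\ge1$ independent copies $(W^j,\Gamma^j)$, and put

$$Q_s=\sum_{j=1}^k(\Gamma_s^j)^2,\qquad a=\frac1{4k}.$$

Fix $s$, and write $D_j=I-\Gamma_s^j$ and $P=D_1\cdots D_k$. Since $\mathbb ED_j^2\le\mathbb ED_j\le\frac12I$, independence gives

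$$\mathbb E\operatorname{tr}(PP^\top)\le2^{-k}n.$$

The identity $I-P=\sum_jD_1\cdots D_{j-1}\Gamma_s^j$ gives

$$|v-Pv|\le\sum_j|\Gamma_s^jv|\le\sqrt{k\langle Q_sv,v\rangle}.$$

Thus $|Pv|\ge\frac12$ for each unit eigenvector $v$ of $Q_s$ with eigenvalue at most $a$. There are consequently at most $4\operatorname{tr}(PP^\top)$ such eigenvalues, counted with multiplicity. Hence

$$\mathbb E\operatorname{tr}(aI-Q_s)_+\le4a2^{-k}n,\tag{5}$$

where the subscript denotes the positive part of a symmetric matrix.

With another independent Brownian motion $W^0$, define

$$V_s=\int_0^s(aI-Q_\tau)_+^{1/2}\,dW^0_\tau,\qquad M_s=V_s+\sum_{j=1}^k\int_0^s\Gamma_\tau^j\,dW_\tau^j.$$

The quadratic variation of $M$ has density $\Sigma_s=Q_s+(aI-Q_s)_+\ge aI$. Also, $M_1-V_1=\sum_jF(W_1^j)\in kL$.

The function $\Psi(x)=\operatorname{dist}(x,kL)^2$ is convex and has a Lipschitz gradient. Put $U(s,x)=\mathbb E\Psi(x+\sqrt{a(1-s)}\,G)$. Then $U$ is convex in $x$, its Hessian is bounded, and $\partial_sU+\frac a2\Delta U=0$ for $s<1$. The drift of $U(s,M_s)$ is therefore

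$$\tfrac12\operatorname{tr}\big((\Sigma_s-aI)\nabla^2U(s,M_s)\big)\ge0.$$

Together with (5) and the Itô isometry, this yields

$$a\,r(2k^{3/2})=\mathbb E\Psi(\sqrt a\,G)\le\mathbb E\Psi(M_1)\le\mathbb E|V_1|^2\le4a2^{-k}n.$$

So $r(2k^{3/2})\le4n2^{-k}$ for every $k\ge1$. Since $r$ is nonincreasing and $r\le n$, the lemma follows. □

**Lemma 8.** *If $L$ satisfies (4), then $\gamma(tL)\ge\exp(-Cnt^{-8})$ for all $t>0$.*

**Proof.** Write $G=p+w$, where $p$ is the point of $tL$ nearest to $G$. Let $G'$ be an independent copy of $G$. If $G'\in4tL-4w$, then $G+G'/4\in2tL$. The vector $G+G'/4$ has the law of $\sqrt{17/16}\,G$. Hence (1) and Jensen's inequality give

$$\gamma(2tL)\ge\mathbb P(G+G'/4\in2tL)\ge\gamma(4tL)\,\mathbb Ee^{-8|w|^2}\ge\gamma(4tL)e^{-8r(t)}.$$

Iterating, and using $\gamma(2^jtL)\to1$, we get $-\log\gamma(2tL)\le8\sum_{j\ge0}r(2^jt)$. Now apply Lemma 7. □

**Theorem 3.** *Every body $L$ satisfying (4) obeys*

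$$\lambda(L)(\operatorname{vol}L)^{2/n}\le Cn.$$

*Consequently, for every origin-symmetric convex body $K\subset\mathbb R^n$ there is $U\in SL_n$ with $\lambda(UK)(\operatorname{vol}K)^{2/n}\le Cn$.*

**Proof.** The product is invariant under dilations and orthogonal maps. By Lemma 6, it therefore suffices to prove $\lambda(L)\le Cn$.

Let $L_0=L\cap\{|x|\le\sqrt n\}$. By (4) and Markov's inequality, $\gamma(L_0)\ge\gamma(L)/2$. Lemma 8 and (1) now give

$$\mathbb P(x+G\in L_0)\ge e^{-Cn}\quad\text{for every }x\in L_0.$$

Thus a Brownian motion started at $0$ satisfies $W_1,\dots,W_m\in L_0$ with probability at least $e^{-Cnm}$.

For each dyadic interval $J=[s,t]\subset[0,m]$ of length $2^{-j}$, $j\ge0$, let

$$\xi_J=W_{(s+t)/2}-\tfrac12(W_s+W_t).$$

By Lévy's construction, these vectors are independent of each other and of $(W_1,\dots,W_m)$, and $\xi_J$ has the law of $2^{-1-j/2}G$. Lemma 8 gives

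$$\mathbb P(\xi_J\in2^{-j/4}L)=\gamma(2^{1+j/4}L)\ge\exp(-Cn4^{-j}).$$

There are $m2^j$ intervals at level $j$. Hence all these events, together with $W_1,\dots,W_m\in L_0$, occur with probability at least $e^{-Cnm}$.

In that case the polygonal interpolation of $W$ at integer times lies in $L$, and the correction at level $j$ lies in $2^{-j/4}L$ at every time. Since $1+\sum_{j\ge0}2^{-j/4}<8$, the path stays in $\operatorname{Int}(8L)$ throughout $[0,m]$.

On the other hand, the spectral theorem for the Dirichlet heat semigroup bounds this survival probability by $A_Le^{-m\lambda(8L)/2}$ for $m\ge1$, with $A_L$ independent of $m$. Letting $m\to\infty$ gives $\lambda(L)=64\lambda(8L)\le Cn$. □

We can now match the lower bound of Theorem 2(ii). The use of a squared Dirichlet eigenfunction as an averaging density follows [10,13].

**Theorem 4.** *If $E$ has enough symmetries, then*

$$\frac1{e\sqrt{2\pi}}\sqrt n\operatorname{evr}(E)\le\sigma(E)\le C\sqrt n\operatorname{evr}(E).$$

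**Proof.** Choose coordinates in which $\mathcal E$ is the Euclidean unit ball. The isometries of $E$ are then orthogonal, and every positive definite matrix commuting with them is scalar.

In particular, $\gamma$ conditioned on $tB$ has covariance $\alpha(t)I$. The function $\alpha$ is continuous, with limits $0$ at $0$ and $1$ at infinity. Hence some $tB$ satisfies (4), and Theorem 3 gives

$$\lambda(B)\le Cn(\operatorname{vol}B)^{-2/n}.$$

Let $u$ be the positive first Dirichlet eigenfunction of $B$, with $\|u\|_2=1$, extended by zero. By uniqueness it is invariant under the isometries. Therefore $\int\nabla u\nabla u^\top=(\lambda(B)/n)I$. The density $\rho=u^2$ belongs to $W^{1,1}$, and for $v\in B$,

$$N_\rho(v)\le\|\partial_vu\|_2=|v|\sqrt{\lambda(B)/n}\le C(\operatorname{vol}B)^{-1/n}\le C\sqrt n\operatorname{evr}(E).$$

Theorems 1 and 2 complete the proof. □

**Corollary 5.** *If the norm of $E$ is invariant under permutations and sign changes of the coordinates, then*

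$$\sigma(E)\asymp\|(1,\dots,1)\|\max_{v\in B}|v|.$$

**Proof.** The space has enough symmetries, and $\mathcal E$ is the Euclidean ball of radius $\max_B|v|$. Put $s=\|(1,\dots,1)\|$. Convexity and averaging over permutations give

$$[-1/s,1/s]^n\subset B\subset\Big\{x:\sum_i|x_i|\le n/s\Big\}.$$

Thus $2/s\le(\operatorname{vol}B)^{1/n}\le2e/s$, and Theorem 4 applies. □

**Remark.** The symmetry assumption cannot be omitted from Theorem 4. Take $k=\lfloor n/\log n\rfloor$ for large $n$, and

$$B=\sqrt k\,B_{\ell_1^k}\times[-1,1]^{n-k}.$$

This body lies in the Euclidean ball of radius $\sqrt n$ and has volume at least $2^nk^{-k/2}$, so $\operatorname{evr}(E)\le C$. The marginal argument in the Example, applied to the first $k$ coordinates, gives $\sigma(E)\ge k/4$.

## 5. Generalized quasi-equilibrium problems

We return to the reduction in [4]. Consider functions satisfying

$$|\varphi(x,y,u)-\varphi(x',y',u)|\le\alpha\|x-x'\|+\|y-y'\|.\tag{6}$$

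**Theorem 6.** *Let $\varepsilon>0$.*

(i) *If $T$ is normalized and $\varphi$ satisfies (6), then $T$ has a Lipschitz selection $g$ for which every $\psi_g(\cdot,u)$ is $(\alpha+\sigma(E)+\varepsilon)$-Lipschitz.*

(ii) *There are a compact convex set $X\subset E$, a normalized map $T$ with open fibers into a simplex $Y$, and a continuous function $\varphi$ with the following properties. The function $\varphi$ satisfies (6) with $\alpha=\varepsilon$, is affine in $y$ and concave in $u$, and obeys $\varphi(x,y,x)\le0$. For every selection $g$ of $T$, some $\psi_g(\cdot,u)$ has Lipschitz constant at least $\sigma(E)-2\varepsilon$.*

**Proof.** Part (i) follows from the definition of $\sigma(E)$.

For (ii), apply Theorem 1 to a sufficiently large Euclidean ball $X$, obtaining the map (2). For $D\subset A$, write $y(D)=\sum_{a\in D}y_a$. On $Y$ we have

$$\|y-y'\|=\max_{D\subset A}|y(D)-y'(D)|.\tag{7}$$

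Since $n\ge2$, we can choose distinct boundary points $u_D$ of $X$ and pairwise disjoint caps centered at them. Let $b_D:X\to[0,1]$ be the positive part of an affine function, chosen so that $b_D(u_D)=1$ and $b_D$ vanishes outside the corresponding cap. Take $\ell\in E^*$ of norm $\varepsilon$, and put

$$\varphi(x,y,u)=\ell(u-x)-\sum_{D\subset A}y(D)b_D(u).$$

Each $b_D$ is convex and nonnegative, and $\sum_Db_D\le1$. So $\varphi$ has the stated properties.

For any selection $g$, Theorem 1 and (7) give a set $D$ such that $x\mapsto g(x)(D)$ has Lipschitz constant at least $\sigma(E)-\varepsilon$. The conclusion follows from

$$\psi_g(x,u_D)=\ell(u_D-x)-g(x)(D).\qquad\square$$

**Final Remark.** With $S(x)\equiv X$, the data in Theorem 6(ii) satisfy all hypotheses of [4, Corollary 10]. The loss therefore occurs even with compact finite-dimensional sets, constant constraints and open fibers. In Euclidean space the optimal factor is exactly $\omega_{n-1}/\omega_n$, and in every non-Euclidean space of the same dimension it is strictly larger.
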